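\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nb}{\bar n}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\nsum}{\sum\nolimits^{(n)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Central Approximation for Gaussian Dense Models\\ at Real Replica Numbers $n>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mori and Tanaka evaluated the moments $\E[Z^n]$ of dense mean-field models up to a factor $1+o(1)$ for positive integers $n$. We prove the corresponding formula for every real $n>1$. It holds for Gaussian mixed $p$-spin models on a finite real alphabet, at any temperature at which the maximizers of the replica symmetric functional are nondegenerate and have distinct overlaps. If moreover the maximizer is unique and has positive overlap, we obtain the upper tail of $\log Z$ at the corresponding level, also up to a factor $1+o(1)$.
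\end{abstract}

\section{Introduction}
Many questions in statistical physics and information theory concern the moments of a random partition function $Z$, which is a sum over $\X^N$. The first task is to find the exponent $F$ in $\E[Z^n]=e^{NF+o(N)}$. For dense models, Mori and Tanaka~\cite{MT} went further and proved
\begin{equation}\label{eq:goal}
\E[Z^n]=e^{NF}\,\D^{-1/2}(1+o(1))
\end{equation}
when the dominant type is unique, of full support and nondegenerate. Here $\D$ is a determinant of size $n(n+1)/2$. Their proof sums over types on $\X^n$, so $n$ must be a positive integer. For the binary alphabet they factorized $\D$ and continued it to real $n$ by the replica method. Non-integer $n$ is needed for the large deviations of $\log Z$ and for R\'enyi divergences of general order, but in that case there are no types to sum over.

Rigorous work on non-integer moments has mostly dealt with the exponent. Talagrand~\cite{Tal07} determined it for all $n>0$ in the Sherrington--Kirkpatrick (SK) model and related binary models, where it is replica symmetric (RS) for $n\ge1$. Recent results for $0<n<1$ include \cite{CGKLM,AL,Pei}. Results of constant order are known for the logarithm of $Z$. For the SK model they were obtained at high temperature in \cite{ALR,GT,TalBook}. Kusuoka and Nakajima~\cite{KN} proved an $O(1)$ error bound for $\E[\log Z]$ and a central limit theorem for the overlap in the whole strict de Almeida--Thouless region. El Alaoui, Krzakala and Jordan~\cite{EKJ} computed the constant term of $\E[Z\log Z]$ for the spiked Wigner model. These quantities are derivatives in $n$ at $n=0$ and $n=1$.

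In this paper we prove \eqref{eq:goal} for every real $n>1$ for mixed $p$-spin models with Gaussian disorder (Theorem~\ref{thm:main}). There is no high-temperature condition, odd $p$ is allowed, and replica symmetry is not assumed. We assume that the maximizers of an explicit function of two variables are nondegenerate and have distinct overlaps. Several maximizers contribute additively, and a broken spin-flip symmetry contributes the factor $2^{n-1}$. For the binary alphabet the assumptions hold at all but countably many temperatures. For a unique nondegenerate maximizer with positive overlap, we deduce a tail formula of Bahadur--Rao type~\cite{BR} for $\log Z$ (Theorem~\ref{thm:tail}). We do not treat $n\le1$, nor the models of \cite{MT} whose energy is not Gaussian.

The proof uses Guerra's interpolation~\cite{Guerra} and Talagrand's cavity computation of overlap covariances~\cite[Ch.~1]{TalBook}, a combination also used in \cite{EKJ,KN}. The estimates that make it work at low temperature and at first-order transitions come from Lemmas~\ref{lem:convex} and~\ref{lem:shift}, both of which need $n>1$.

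\section{Notations and basic lemmas}
Throughout, $n>1$ is real and $\nb:=n(n-1)/2$. Let $\pi$ be a positive measure on a finite set; it is the counting measure unless stated otherwise. Let $c$ be a positive semidefinite kernel and $d$ a function on this set. The \emph{model $(c,d)$} is
\[
Z=\sum_\sigma w_\sigma,\qquad w_\sigma:=\pi(\sigma)\exp\{H(\sigma)-\tfrac12c(\sigma,\sigma)+d(\sigma)\},
\]
where $H$ is centered Gaussian with covariance $c$. Let $\langle\cdot\rangle$ be the average over independent replicas $\sigma^1,\sigma^2,\dots$ with the Gibbs law $w_\sigma/Z$. Let
\[
\E^*[\,\cdot\,]:=\frac{\E[Z^n\,\cdot\,]}{\E[Z^n]},\qquad W(\phi):=\E[Z^n\langle\phi\rangle],\qquad \nu(\phi):=\E^*\langle\phi\rangle=\frac{W(\phi)}{W(1)}.
\]
An index $e=ab$ denotes an unordered pair of positive integers, with $a=b$ allowed. If the numbers $u_e$ are invariant under permutations of the indices larger than $k$, let
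\[
\nsum_e u_e:=\sum_{a\le b\le k}u_{ab}+(n-k)\sum_{a\le k+1}u_{a,k+1}+\binom{n-k}{2}u_{k+1,k+2}.
\]
This is the polynomial in $n$ that equals $\sum_{a\le b\le n}u_{ab}$ at large integers, so it does not depend on $k$.

In the next two lemmas, $(c,d)$ depends affinely on $s\in[0,1]$, with derivative $(\dot c,\dot d)$. We put $h_{ab}:=\dot c(\sigma^a,\sigma^b)$ for $a\ne b$ and $h_{aa}:=\dot d(\sigma^a)$.

\begin{lemma}[Differentiation and comparison]\label{lem:diff}
For a deterministic function $\phi$ of $k$ replicas,
\begin{equation}\label{eq:diff}
\frac{d}{ds}W_s(\phi)=\nsum_e W_s(\phi h_e).
\end{equation}
If $|h_e|\le B$ for all $e$, then for $s,s'\in[0,1]$,
\begin{align}
W_s(\phi)&\le e^{C_{k,n}B|s-s'|}\,W_{s'}(\phi)\qquad(\phi\ge0),\label{eq:gron}\\
|W_s(\phi)-W_{s'}(\phi)|&\le C_{k,n,B}\max_e W_1(|\phi h_e|).\label{eq:near}
\end{align}
If also $\pi$ is a probability measure and $|c|,|d|\le B$, then $W_s(|\phi|)\le C_{k,n,B}\,\pi^{\otimes k}(|\phi|)$ and
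\begin{equation}\label{eq:comp}
|W_1(\phi)-W_0(\phi)|\le C_{k,n,B}\|\phi\|_\infty\,\pi^{\otimes2}(|h_{12}|+|h_{11}|).
\end{equation}
\end{lemma}
\begin{proof}
We have $W(\phi)=\E[A(w)]$ with $A(w)=Z^{n-k}\sum\phi(\sigma^1,\dots,\sigma^k)w_{\sigma^1}\cdots w_{\sigma^k}$. By Gaussian integration by parts, its derivative is
\[
\E\Big[\frac12\sum_{\sigma,\tau}\dot c(\sigma,\tau)w_\sigma w_\tau\frac{\partial^2A}{\partial w_\sigma\partial w_\tau}+\sum_\sigma\dot d(\sigma)w_\sigma\frac{\partial A}{\partial w_\sigma}\Big].
\]
The product rule gives \eqref{eq:diff}, and Gr\"onwall's inequality gives \eqref{eq:gron}. Integrating \eqref{eq:diff} and using \eqref{eq:gron} gives \eqref{eq:near}. For the last two bounds, use \eqref{eq:gron} to compare with the model $(0,0)$.
\end{proof}

\begin{lemma}[Convexity]\label{lem:convex}
Let $K(s):=\log W_s(1)$ and $\Gamma(\sigma^1,\sigma^2):=\nb h_{12}+\frac n2(h_{11}+h_{22})$. Then
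\[
K'(s)=\nu_s(\Gamma),\qquad K''(s)\ge n^{-2}\Var_{\nu_s}(\Gamma).
\]
\end{lemma}
\begin{proof}
The first identity is \eqref{eq:diff} with $\phi=1$. For fixed disorder, take the orthogonal (Hoeffding) decomposition
$\Gamma=\Gamma_0+\Gamma_1(\sigma^1)+\Gamma_1(\sigma^2)+\Gamma_2(\sigma^1,\sigma^2)$, so that $\langle\Gamma^2\rangle=\Gamma_0^2+2\langle\Gamma_1^2\rangle+\langle\Gamma_2^2\rangle$. For an integer $n$ we have $\sum_{a\le b\le n}h_{ab}=\nb^{-1}\sum_{a<b\le n}\Gamma(\sigma^a,\sigma^b)$, and hence
\[
\nsum_e\nsum_{e'}\langle h_eh_{e'}\rangle=\Gamma_0^2+\frac4n\langle\Gamma_1^2\rangle+\frac1{\nb}\langle\Gamma_2^2\rangle .
\]
For a fixed Gibbs law both sides are rational in $n$, so the identity holds for all $n>1$. Applying \eqref{eq:diff} twice, we obtain
\[
K''=\Var^*(\Gamma_0)+\frac4n\nu(\Gamma_1^2)+\frac1{\nb}\nu(\Gamma_2^2)\ge\min\{1,2/n,1/\nb\}\Var_\nu(\Gamma).\qedhere
\]
\end{proof}

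\begin{lemma}[Energy and overlap]\label{lem:shift}
Suppose that $H$ is the sum of two independent centered Gaussian fields, one of which, $H'$, has covariance $c'$ with $c'(\sigma,\sigma)\le B$. Let
$Y_{12}:=H'(\sigma^1)-c'(\sigma^1,\sigma^1)-(n-1)c'(\sigma^1,\sigma^2)$. Then $\nu(e^{\lambda Y_{12}})\le e^{nB\lambda^2/2}$ for all real $\lambda$. In particular, for $r>0$,
\begin{equation}\label{eq:thermal}
\nu\big(|c'(\sigma^1,\sigma^2)-c'(\sigma^1,\sigma^3)|\ge r\big)\le4e^{-(n-1)^2r^2/(8nB)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $s=-n\lambda$ and $A(\sigma)=e^{s(c'(\sigma,\sigma)-H'(\sigma))}\langle e^{sc'(\sigma,\cdot)}\rangle^{n-1}$. The Gaussian shift $H'\to H'+sc'(\sigma,\cdot)$ gives
\[
\E[w_\sigma Z^{n-1}]=e^{-s^2c'(\sigma,\sigma)/2}\,\E[w_\sigma Z^{n-1}A(\sigma)].
\]
Summing over $\sigma$ yields $\nu(A)\le e^{s^2B/2}$. Since $0<(n-1)/n<1$, Jensen's inequality bounds the average of $e^{\lambda Y_{12}}$ over $\sigma^2$ by $A(\sigma^1)^{1/n}$. Thus $\nu(e^{\lambda Y_{12}})\le\nu(A)^{1/n}\le e^{nB\lambda^2/2}$. The Chernoff bounds for $Y_{12}$ and $Y_{13}$ give \eqref{eq:thermal}.
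\end{proof}

The last lemma is the decomposition of de Almeida and Thouless~\cite{AT}, with diagonal pairs included. For arrays $X=(X_{e,e'})$ invariant under permutations of the replica indices, let $(XX')_{e,e'}:=\nsum_{e''}X_{e,e''}X'_{e'',e'}$ and $\Tr X:=\nb X_{12,12}+nX_{11,11}$. The \emph{blocks} of $X$ are
\begin{align*}
X_\rL&:=\begin{pmatrix}X_{12,12}+2(n-2)X_{12,13}+\binom{n-2}2X_{12,34}&2X_{12,11}+(n-2)X_{12,33}\\(n-1)X_{11,12}+\binom{n-1}2X_{11,23}&X_{11,11}+(n-1)X_{11,22}\end{pmatrix},\\
X_\rA&:=\begin{pmatrix}X_{12,12}+(n-4)X_{12,13}-(n-3)X_{12,34}&X_{12,11}-X_{12,33}\\(n-2)(X_{11,12}-X_{11,23})&X_{11,11}-X_{11,22}\end{pmatrix},\\
X_\rR&:=X_{12,12}-2X_{12,13}+X_{12,34}.
\end{align*}

\begin{lemma}[Block decomposition]\label{lem:block}
Each block of $XX'$ is the product of the corresponding blocks of $X$ and $X'$, and
\[
\Tr X=\tr X_\rL+(n-1)\tr X_\rA+\tfrac{n(n-3)}2X_\rR .
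\]
\end{lemma}
\begin{proof}
Let $n\ge4$ be an integer. The blocks describe the action of $X$ on three kinds of vectors, where $a\neq b$: those with $u_{ab}=\alpha$, $u_{aa}=\beta$; those with $u_{ab}=\alpha(\tau_a+\tau_b)$, $u_{aa}=\beta\tau_a$, where $\sum_a\tau_a=0$; and those with $u_{aa}=0$ and $\sum_{b\ne a}u_{ab}=0$ for all $a$. These decompose $\mathbb R^{n(n+1)/2}$, with multiplicities $1$, $n-1$ and $n(n-3)/2$. This proves the claims for such $n$. For fixed entries of $X$ and $X'$ the claims are polynomial identities in $n$, so they hold for all $n$.
\end{proof}

\section{Gaussian dense model}
\subsection{Asymptotics of the moments}
Let $\X\subset\mathbb R$ be finite with $|\X|\ge2$, let $M:=\max_{x\in\X}x^2$, and let $f:\X\to\mathbb R$. Let $\xi(r)=\sum_{p\ge1}\xi_pr^p$ and $\gamma$ be entire functions with non-negative Taylor coefficients, with $\xi$ not linear. For $\bm x,\bm x'\in\X^N$ put $R(\bm x,\bm x'):=\frac1N\sum_ix_ix_i'$, and write $R_{ab}:=R(\bm x^a,\bm x^b)$. We study
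\begin{equation}\label{eq:model}
Z:=\sum_{\bm x\in\X^N}\exp\Big\{H(\bm x)-\frac N2\xi(R(\bm x,\bm x))+N\gamma(R(\bm x,\bm x))+\sum_{i=1}^Nf(x_i)\Big\},
\end{equation}
where $H$ is centered Gaussian with covariance $N\xi(R(\bm x,\bm x'))$. The choice $\gamma=\xi/2$ is the mixed $p$-spin glass. If $\gamma=0$ and $e^f$ is a probability distribution, $Z$ is the likelihood ratio of a spiked matrix or tensor model. For integer $n$, $\E[Z^n]$ is the dense model of \cite{MT} with $g=\sum_{a<b}\xi(q_{ab})+\sum_a\gamma(q_{aa})$. We call the model \emph{symmetric} if $\X=-\X$ and both $f$ and $\xi$ are even.

For $q,\rho\ge0$ put $y:=\xi'(q)$, $v:=\gamma'(\rho)$ and
\[
\Delta(r):=\xi(r)-\xi(q)-y(r-q),\qquad\Lambda(r):=\gamma(r)-\gamma(\rho)-v(r-\rho).
\]
On $[0,\infty)$, $\Delta$ is positive except at $q$. Likewise $\Lambda$ is positive except at $\rho$, unless $\gamma$ is affine, in which case $\Lambda=0$. The \emph{single-site model} is the model $(yxx',\,f(x)+vx^2)$ on $\X$. Its partition function is $\zeta(\sqrt yz)$, where $z$ is standard Gaussian and
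\[
\zeta(\ell):=\sum_{x\in\X}e^{f(x)+\ell x+(v-y/2)x^2}.
\]
We write $\E_*$ and $\nu_*$ for its $\E^*$ and $\nu$, and $m_k$ for the $k$th moment of its Gibbs law. With $\psi(y,v):=\log\E[\zeta(\sqrt yz)^n]$, the RS functional and its maximum are
\[
\F(q,\rho):=\psi(y,v)-\nb\,(qy-\xi(q))-n\,(\rho v-\gamma(\rho)),\qquad F:=\max_{q,\rho\ge0}\F(q,\rho).
\]
Let $\hat q:=\E_*[m_1^2]\in[0,M]$ and $\hat\rho:=\E_*[m_2]\in(0,M]$. By Lemmas~\ref{lem:diff} and~\ref{lem:convex}, $\psi$ is smooth and convex on $\{y\ge0\}$, with gradient $(\nb\hat q,n\hat\rho)$. Therefore
\[
\F(\hat q,\hat\rho)\ge\F(q,\rho)+\nb\Delta(\hat q)+n\Lambda(\hat\rho).
\]
So the maximum is attained in $[0,M]^2$, and every maximizer has $\hat q=q$. It also has $\hat\rho=\rho$, unless $\gamma$ is affine, in which case $\F$ does not depend on $\rho$. Let $\M$ be the nonempty set of maximizers with $(\hat q,\hat\rho)=(q,\rho)$.

At a point of $\M$, let $\Sigma_{ab,cd}$ be the covariance of $x^ax^b$ and $x^cx^d$ under $\nu_*$, where superscripts label replicas. This array plays the role of $U'-U$ in \cite{MT}. Its blocks are
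\[
\Sigma_\rL=\begin{pmatrix}\chi_0+2(n-1)\chi_1&2\chi_2\\(n-1)\chi_2&\chi_3\end{pmatrix}+VD,\qquad
\Sigma_\rA=\begin{pmatrix}\chi_0+(n-2)\chi_1&\chi_2\\(n-2)\chi_2&\chi_3\end{pmatrix},\qquad\Sigma_\rR=\chi_0,
\]
where $D:=\diag(\nb,n)$, $V$ is the covariance matrix of $(m_1^2,m_2)$ under $\E_*$, and
\begin{align*}
\chi_0&:=\E_*[(m_2-m_1^2)^2],&\chi_1&:=\E_*[m_1^2(m_2-m_1^2)],\\
\chi_2&:=\E_*[m_1(m_3-m_1m_2)],&\chi_3&:=\E_*[m_4-m_2^2].
\end{align*}
Finally, let $G:=\diag(g_1,g_2):=\diag(\xi''(q),\gamma''(\rho))$ and
\begin{equation}\label{eq:D}
\D(t):=\det(I_2-tG\Sigma_\rL)\,\det(I_2-tG\Sigma_\rA)^{\,n-1}\,(1-tg_1\Sigma_\rR)^{\,n(n-3)/2}.
\end{equation}

\begin{theorem}[Central approximation for real $n>1$]\label{thm:main}
Let $n>1$ be real. Assume that $\det(I_2-G\Sigma_\rL)\ne0$ at every point of $\M$, and that different points of $\M$ have different values of $q$. Then $\M$ is finite, the three bases in \eqref{eq:D} are positive for $t\in[0,1]$, and
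\[
\E[Z^n]=e^{NF}\sum_{(q,\rho)\in\M}\mu\,\D(1)^{-1/2}\,(1+o(1)),
\]
where $\mu:=2^{n-1}$ if the model is symmetric and $q>0$, and $\mu:=1$ otherwise.
\end{theorem}

The second assumption is void if $\M$ is a single point or if $\gamma$ is affine. For integer $n$, $\D(1)$ is the determinant of \cite{MT} at the RS point, and $2^{n-1}$ counts the types obtained from it by flipping replicas. For the spiked models, the theorem gives the R\'enyi divergence $\frac1{n-1}\log\E[Z^n]$ up to an additive $o(1)$.

\subsection{On the binary alphabet}
Let $\X=\{+1,-1\}$ and $f(x)=h_0x$, and let $\gamma$ be the constant $\xi(1)/2$. Then $Z=\sum_{\bm x}e^{H(\bm x)+h_0\sum_ix_i}$ and
\[
\F=\log\E[(2\cosh(h_0+\sqrt yz))^n]+\tfrac n2(\xi(1)-y)-\nb\,(qy-\xi(q)).
\]
With $r:=\E_*[\tanh^4(h_0+\sqrt yz)]$, we have $\D(1)=\lambda_\rL\lambda_\rA^{n-1}\lambda_\rR^{n(n-3)/2}$, where
\begin{align*}
\lambda_\rL&=1-\xi''(q)\big(1-q^2+2(n-2)(q-q^2)+\tbinom{n-2}2(r-q^2)\big),\\
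\lambda_\rA&=1-\xi''(q)\big(1+(n-4)q-(n-3)r\big),\qquad
\lambda_\rR=1-\xi''(q)(1-2q+r).
\end{align*}
This is the expression that is continued in $n$ in \cite[Sec.~III-B]{MT}. Theorem~\ref{thm:main} justifies the continuation for $n>1$, under the sole condition that $\lambda_\rL\ne0$ on $\M$.

This condition rarely fails. Fix $n$ and $h_0$, and let $\xi=\beta^2\bar\xi$ with $\bar\xi$ fixed. A point of $\M$ with $q>0$ satisfies $\beta^2=J(y):=y/\bar\xi'(\hat q(y))$, and there $\lambda_\rL=yJ'(y)/J(y)$ by \eqref{eq:diff}. The function $J$ is analytic and unbounded on $(0,\infty)$, so it has at most countably many critical values. If $q=0$, then $\lambda_\rL=1-\beta^2\bar\xi''(0)$. Hence Theorem~\ref{thm:main} applies for all but countably many $\beta>0$.

\subsection{Proof}
Constants $C$ do not depend on $N$, $t$ or $\epsilon$. Constants $C_\epsilon$ may depend on $\epsilon$.

\subsubsection{Positivity}
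By \eqref{eq:diff}, the Jacobian of $(\hat q,\hat\rho)$ with respect to $(y,v)$ is $\Sigma_\rL$. So at each point of $\M$ the map $(q,\rho)\mapsto(\hat q-q,\hat\rho-\rho)$ has the invertible Jacobian $\Sigma_\rL G-I_2$. The compact set $\M$ is therefore finite.

The gradient of $\F$ is $GD(\hat q-q,\hat\rho-\rho)^t$. At a point of $\M$ it vanishes, and the Hessian is $(GD)^{1/2}(B-I_2)(GD)^{1/2}$, where $B:=G^{1/2}D^{1/2}\Sigma_\rL D^{-1/2}G^{1/2}$ is symmetric. By maximality the Hessian is non-positive on a half-plane of directions, and hence in all directions. If $g_i=0$, the $i$th row and column of $B$ vanish. Thus $B\le I_2$. Since $\det(I_2-B)=\det(I_2-G\Sigma_\rL)\neq0$, the matrix $I_2-tB$ is positive definite for $t\in[0,1]$. It remains so if the positive semidefinite contribution of $V$ is dropped from $B$. The diagonal entries, together with $\chi_1\ge0$, then give $1-tg_1\chi_0>0$ and $1-tg_2\chi_3>0$. The determinant shows that
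\[
(1-tg_1\chi_0)(1-tg_2\chi_3)-\theta\,tg_1\big[\chi_1(1-tg_2\chi_3)+tg_2\chi_2^2\big]
\]
is positive at $\theta=2(n-1)$. This expression is non-increasing in $\theta$, and at $\theta=n-2$ it equals $\det(I_2-tG\Sigma_\rA)$. All three bases in \eqref{eq:D} are thus positive.

\subsubsection{Interpolation}
Fix any $(q,\rho)\in[0,M]^2$. Put $\xi^t(r):=t\xi(r)+(1-t)yr$, $\gamma^t:=\gamma-(1-t)\Lambda$ and $b_0:=\frac{n-1}2(qy-\xi(q))$. For $t\in[0,1]$ consider the model
\[
c_t=N\xi^t(R(\bm x,\bm x')),\qquad d_t=\sum_if(x_i)+N\gamma^t(R(\bm x,\bm x))-(1-t)Nb_0 ,
\]
and define $K(t)$ and $\nu_t$ as in Lemma~\ref{lem:convex}. Then $K(1)=\log\E[Z^n]$. At $t=0$ the sites are independent copies of the single-site model, and $K(0)=N\F(q,\rho)$. Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:K}
K'(t)=N\nu_t(\Theta),\qquad K''(t)\ge\frac{N^2}{n^2}\Var_{\nu_t}(\Theta),\qquad
\Theta:=\nb\Delta(R_{12})+\frac n2\big(\Lambda(R_{11})+\Lambda(R_{22})\big).
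\end{equation}
If $(q,\rho)\in\M$, then under $\nu_0$ the overlaps $R_{12}$ and $R_{11}$ are averages of bounded i.i.d.\ variables with means $q$ and $\rho$. Hence $|K'(0)|\le C$, and by convexity
\begin{equation}\label{eq:lower}
K(t)\ge NF-C\qquad(0\le t\le1).
\end{equation}
In the next two lemmas $(q,\rho)\in\M$, and
\[
p_\epsilon(t):=\nu_t(|R_{12}-q|>\epsilon)+\nu_t(|R_{11}-\rho|>\epsilon),
\]
where the second term is omitted if $\gamma$ is affine.

\begin{lemma}[Cavity estimate]\label{lem:cavity}
For small $\epsilon>0$, $N\ge\epsilon^{-2}$ and $t\in[0,1]$,
\[
\big|K'(t)+\tfrac12(\log\D)'(t)\big|\le C\big(\epsilon+Np_\epsilon(t)\big).
\]
\end{lemma}
\begin{proof}
For $e=ab$ let $(q_e,g_e)$ be $(q,g_1)$ if $a\ne b$ and $(\rho,g_2)$ if $a=b$. Put
\[
x_e:=x_N^ax_N^b,\quad \bar x_e:=x_e-q_e,\quad R^-_e:=R_e-x_e/N,\quad \delta_e:=R_e-q_e,\quad\delta_e^-:=R_e^--q_e .
\]
Let $X_{e,e'}:=N\nu_t(\delta_e\delta_{e'})$ and $T:=\Tr X$. Since $\nb>0$, we have $X_{e,e}\le CT$. We write $\approx$ for equality up to an error $C(\epsilon(1+T)+Np_\epsilon(t))$. By symmetry between the sites,
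\begin{equation}\label{eq:site}
X_{e,e'}=\nu_t(x_e\bar x_{e'})+N\nu_t(\delta_e^-\bar x_{e'}).
\end{equation}

Decouple the last site by replacing $N\xi^t(R)$ with $N\xi^t(R^-)+yx_Nx_N'$ in $c_t$, and $N\gamma^t(R)$ with $N\gamma^t(R^-)+v(x_N)^2$ in $d_t$. Join the decoupled model ($s=0$) affinely to $(c_t,d_t)$ ($s=1$), and put $\omega_s:=W_s/W_1(1)$, so that $\omega_1=\nu_t$. If $\phi$ depends only on the first $N-1$ sites and $\phi'$ only on the last, independence gives $\omega_0(\phi\phi')=\omega_0(\phi)\nu_*(\phi')$. The direction of this path is
\[
h_{12}=t(\xi'(R_{12}^-)-y)x_{12}+O(1/N),\qquad h_{11}=t(\gamma'(R^-_{11})-v)x_{11}+O(1/N).
\]
Let $\mathbb I_e$ be the indicator of $|\delta_e|>\epsilon$. If $\gamma$ is affine, then $h_{aa}=0$ and $g_2=0$, and we set $\mathbb I_{aa}:=0$ instead. Taylor's formula gives
\begin{equation}\label{eq:h}
|h_e|\le C(\epsilon+\mathbb I_e),\qquad|h_e-tg_e\delta_e^-x_e|\le C(\epsilon|\delta_e|+\mathbb I_e+1/N).
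\end{equation}
By the first bound and \eqref{eq:near},
\begin{equation}\label{eq:om}
|\omega_s(\phi)-\omega_{s'}(\phi)|\le C\big(\epsilon\,\nu_t(|\phi|)+\|\phi\|_\infty\,p_\epsilon(t)\big).
\end{equation}
So the first term of \eqref{eq:site} is $\approx\omega_0(1)\Sigma_{e,e'}\approx\Sigma_{e,e'}$. For the second term, $\omega_0(\delta_e^-\bar x_{e'})=0$ because $(\hat q,\hat\rho)=(q,\rho)$. Therefore
\begin{align*}
N\nu_t(\delta_e^-\bar x_{e'})&=N\int_0^1\nsum_{e''}\omega_s(\delta_e^-\bar x_{e'}h_{e''})\,ds
\approx tN\nsum_{e''}g_{e''}\,\omega_0(\delta_e^-\delta_{e''}^-\,x_{e''}\bar x_{e'})\\
&=tN\nsum_{e''}\omega_0(\delta_e^-\delta^-_{e''})\,g_{e''}\Sigma_{e'',e'}
\approx t\nsum_{e''}X_{e,e''}\,g_{e''}\Sigma_{e'',e'}.
\end{align*}
Here we used \eqref{eq:gron}, \eqref{eq:h}, \eqref{eq:om} and $\nu_t(|\delta_e^-|)\le C\sqrt{T/N}+C/N\le C\epsilon(1+T)$.

Regard $G$ also as the diagonal array with entries $g_e$, whose blocks are $G$, $G$ and $g_1$. We have shown that $X\approx\Sigma+tX(G\Sigma)$. By Lemma~\ref{lem:block} and the positivity proved above,
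\[
X_\lambda\approx\Sigma_\lambda(I-tG_\lambda\Sigma_\lambda)^{-1}\qquad(\lambda=\rL,\rA,\rR).
\]
The trace formula gives $T\le C+C\epsilon(1+T)+CNp_\epsilon(t)$, so $T\le C(1+Np_\epsilon(t))$ for small $\epsilon$. Finally, Taylor's formula in \eqref{eq:K} gives $K'(t)\approx\frac12\Tr(GX)$. By the trace formula again, $\Tr(GX)\approx-(\log\D)'(t)$.
\end{proof}

\begin{lemma}[Integrated estimate]\label{lem:int}
For every $\epsilon'>0$ there is $\eta>0$ such that, for all large $N$ and all $t_1\in[0,1]$,
\[
K'(t_1)\le\eta N\quad\Longrightarrow\quad\big|K(t_1)-NF+\tfrac12\log\D(t_1)\big|\le\epsilon'.
\]
\end{lemma}
\begin{proof}
We first show that for every $\epsilon>0$ there is $\kappa>0$ with
\begin{equation}\label{eq:p}
p_\epsilon(t)\le C_\epsilon\,\nu_t(\Theta\ge\kappa)+C_\epsilon e^{-N/C_\epsilon}\qquad(0\le t\le1).
\end{equation}
By Hoeffding's inequality, $p_\epsilon(0)$ is exponentially small. By \eqref{eq:gron}, $p_\epsilon(t)\le e^{CNt}p_\epsilon(0)$. This proves \eqref{eq:p} on an interval $[0,t_0]$ with $t_0=t_0(\epsilon)>0$.

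For $t\ge t_0$, choose $p$ with $\xi_p>0$ and apply \eqref{eq:thermal} to $c'=Nt\xi_pR^p$. For each fixed $k$, outside an exponentially unlikely event, the numbers $|R_{ab}|$ with $a<b\le k$ differ by at most $1/k$. Suppose also that $\Theta(\bm x^a,\bm x^b)<1/k$ for all these pairs. We claim that if $k=k(\epsilon)$ is large, the events in the definition of $p_\epsilon$ do not occur. A union bound then gives \eqref{eq:p} with $\kappa=1/k$.

If the claim fails, take counterexamples with $k\to\infty$. Since $(R_{ab})$ is positive semidefinite, some pair $a\ne b$ has $R_{ab}\ge-M/(k-1)$. Along a subsequence, this overlap, $R_{12}$ and $R_{11}$ converge to $r\ge0$, $r'$ and $r''$, with
\[
|r'|=r,\qquad\Delta(r)\le0,\qquad\nb\Delta(r')+\tfrac n2\Lambda(r'')\le0 .
\]
Thus $r=q$. If $q>0$, then $\Delta(-q)=\sum_p\xi_pq^p((-1)^p-1+2p)>0$. So in all cases $r'=q$ and $\Lambda(r'')=0$, which is a contradiction.

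Now let $\eta\le\kappa/2$. By convexity, $\nu_t(\Theta)\le\kappa/2$ for $t\le t_1$. Chebyshev's inequality and \eqref{eq:K} give $\nu_t(\Theta\ge\kappa)\le4n^2K''(t)/(\kappa N)^2$. Hence
\[
N\int_0^{t_1}p_\epsilon(t)\,dt\le C_\epsilon\frac{K'(t_1)-K'(0)}N+o(1)\le C_\epsilon\eta+o(1).
\]
Integrate Lemma~\ref{lem:cavity}, and choose first $\epsilon$ and then $\eta$ small.
\end{proof}

\subsubsection{The end of the interpolation}
When several phases coexist, $K'(1)$ can be of order $N$. We therefore treat the window $1-t=O(1/N)$ separately; this is the scale of the perturbations in the stochastic stability of Aizenman and Contucci~\cite{AC}. From now on $\langle\cdot\rangle$, $\E^*$ and $\nu$ refer to \eqref{eq:model}, and $\to0$ for a random quantity means convergence in $\nu$-probability. Let $u:=\langle|R_{12}|\rangle$. By \eqref{eq:thermal}, $R_{12}^p-R_{34}^p\to0$ whenever $\xi_p>0$. Hence
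\begin{equation}\label{eq:abs}
|R_{12}|-|R_{34}|\to0,\qquad\text{and so}\qquad|R_{12}|-u\to0.
\end{equation}
If $\xi$ is not even, an odd $p$ gives $R_{12}-\langle R_{12}\rangle\to0$. Since $\langle R_{12}\rangle\ge0$, we then have $R_{12}-u\to0$. In all cases $\xi(R_{12})-\xi(u)\to0$.

\begin{lemma}[Two opposite states]\label{lem:two}
There is a disorder-dependent map $\iota:\X^N\to\{+1,-1\}$ such that $R_{12}-u\,\iota(\bm x^1)\iota(\bm x^2)\to0$.
\end{lemma}
\begin{proof}
Let $\eta^2$ be the Gibbs variance of $R_{12}^2$, so that $\eta\to0$ by \eqref{eq:abs}. The matrices $P(\bm x):=\bm x\bm x^t/N$ have Frobenius inner products $R_{12}^2$. The squared Hilbert--Schmidt norm of their Gibbs covariance operator is the mean square of the doubly centered kernel $R_{12}^2$, so it is at most $\eta^2$.

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\langle P\rangle$. Let $\varphi_i(\bm x)$ be the coordinates of $\bm x/\sqrt N$ in an orthonormal eigenbasis, so that $\langle\varphi_i\varphi_j\rangle=\lambda_i\mathbb I\{i=j\}$. By the norm bound, both $\langle(\varphi_1\varphi_2)^2\rangle$ and $|\langle\varphi_1^2\varphi_2^2\rangle-\lambda_1\lambda_2|$ are at most $\eta$. Thus $\lambda_2^2\le2\eta$ and
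\[
\big\langle(R_{12}-\varphi_1(\bm x^1)\varphi_1(\bm x^2))^2\big\rangle=\sum_{i\ge2}\lambda_i^2\le M\sqrt{2\eta}.
\]
Take for $\iota$ the sign of $\varphi_1$, and use \eqref{eq:abs}.
\end{proof}

\begin{lemma}[Window formula]\label{lem:window}
Fix $(q,\rho)\in[0,M]^2$ and $S>0$, and put $\lambda:=\sqrt{Syu}$. Then
\[
e^{K(1-S/N)-K(1)}=\E^*\Big[e^{-S\nb\Delta(u)}\,\E_z\big\langle e^{\lambda\iota(\bm x^1)z-n\lambda^2/2-S\Lambda(R_{11})}\big\rangle^n\Big]+o(1).
\]
\end{lemma}
\begin{proof}
For $s\in[0,S]$ let $\omega_s:=W/\E[Z^n]$, where $W$ belongs to the model $((N-s)\xi(R)+SyR,\ d_{1-S/N})$. The left side is $\omega_S(1)$. By \eqref{eq:gron}, $\omega_s(\phi)\le C_S\,\nu(\phi)$ for deterministic $\phi\ge0$ of at most four replicas. Under $\nu$ we have $\xi(R_{ab})-\xi(R_{12})\to0$ for $a\neq b$, and the coefficients of these pairs in $\nsum$ add up to $\nb$. So \eqref{eq:diff} gives, uniformly in $s$,
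\[
\frac d{ds}\,\omega_s\big(e^{-(S-s)\nb\xi(R_{12})}\big)=o(1).
\]
Hence $\omega_S(1)=\omega_0(e^{-S\nb\xi(R_{12})})+o(1)$.

Conditioning on $H$ shows that $\omega_0(\phi)=\E^*[\widetilde W(\phi)]$. Here $\widetilde W$ belongs to the bounded model $(SyR,\,-S\Lambda(R_{11})-Sb_0)$ whose base measure $\pi$ is the Gibbs law of \eqref{eq:model}. By the last part of Lemma~\ref{lem:diff} and by Lemma~\ref{lem:two}, we may replace $\xi(R_{12})$ by $\xi(u)$, and the covariance $SyR$ by $\lambda^2\iota(\bm x)\iota(\bm x')$, at a cost $o(1)$. The latter is the covariance of $\lambda\iota z$. The formula follows from $S\nb\xi(u)+nSb_0=S\nb\Delta(u)+\nb\lambda^2$.
\end{proof}

\subsubsection{Identification of the phases}
It suffices to prove the theorem along any subsequence on which the law of $(u,R_{11})$ under $\nu$ converges, say to $\mathcal L$. Take $(q,\rho)$ in the support of $\mathcal L$. Given $\eta>0$, take an open neighborhood $O$ of it on which $\Delta,\Lambda\le\eta$. In Lemma~\ref{lem:window}, restrict the Gibbs average to $(u,R_{11})\in O$ and to the value of $\iota$ that is more likely on this event. Since $\E_z[e^{\pm n\lambda z-n^2\lambda^2/2}]=1$, Jensen's inequality gives
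\[
\liminf_N e^{K(1-S/N)-K(1)}\ge e^{-S(\nb+n)\eta}\,(\mathcal L(O)/2)^n .
\]
By convexity, $K(0)-K(1)\ge\frac NS(K(1-S/N)-K(1))$. Divide by $N$, and let $N\to\infty$, $S\to\infty$ and $\eta\to0$ in this order. We obtain $\F(q,\rho)\ge\limsup\frac1N\log\E[Z^n]$. Together with \eqref{eq:lower}, this shows that $(q,\rho)$ maximizes $\F$ and that
\begin{equation}\label{eq:exp}
\lim_{N\to\infty}\frac1N\log\E[Z^n]=F .
\end{equation}
Neither assumption of the theorem was used in proving \eqref{eq:exp}.

Write $\M=\{(q_j,\rho_j)\}_j$, and let the random index $i$ be that of the $q_j$ nearest to $u$. It depends only on the disorder. Since the $q_j$ are distinct,
\begin{equation}\label{eq:phase}
u-q_i\to0,\qquad\text{and}\qquad R_{11}-\rho_i\to0\ \text{ unless $\gamma$ is affine}.
\end{equation}

\begin{lemma}[Weights of the two states]\label{lem:sign}
Let $\alpha:=\langle\mathbb I\{\iota=1\}\rangle$. If the model is symmetric, then $u(2\alpha-1)^2\to0$. Otherwise $u\alpha(1-\alpha)\to0$.
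\end{lemma}
\begin{proof}
Let $r_\pm:=\max\{\pm r,0\}$. By Lemma~\ref{lem:two}, $\langle R_{12}\rangle-u(2\alpha-1)^2\to0$ and $\langle(R_{12})_-\rangle-2u\alpha(1-\alpha)\to0$. In the symmetric case $\langle R_{12}\rangle=0$. If $\xi$ is not even, we know that $(R_{12})_-\to0$. It remains to prove $(R_{12})_-\to0$ when $\xi$ is even but the model is not symmetric.

Let $\phi:=(R_{13})_+(R_{24})_+(R_{12})_-$ and $\phi':=(x_N^1+x_N^2)(x_N^3+x_N^4)$, and write $\iota_a:=\iota(\bm x^a)$. By Lemma~\ref{lem:two}, $\phi-u^3\,\mathbb I\{\iota_1=\iota_3=-\iota_2=-\iota_4\}\to0$. Symmetry between the sites then gives
\begin{equation}\label{eq:zero}
\nu(\phi\phi')=\nu\big(\phi\,(R_{13}+R_{14}+R_{23}+R_{24})\big)=\nu\big(\phi\,u(\iota_1+\iota_2)(\iota_3+\iota_4)\big)+o(1)=o(1).
\end{equation}

We compute $\nu(\phi\phi')$ in a second way. Let $Z^-$ be the model on $\X^{N-1}$ obtained from \eqref{eq:model} by replacing $R$ with $R^-$ and dropping $f(x_N)$. The model \eqref{eq:model} is recovered by attaching $x_N$ and adding the bounded perturbation
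\[
c=N\xi(R)-N\xi(R^-)=\xi'(R^-)x_Nx_N'+O(1/N),\qquad d=f(x_N)+\gamma'(R_{11}^-)(x_N)^2+O(1/N).
\]
The kernel $c$ is positive semidefinite by the binomial expansion and the Schur product theorem. By \eqref{eq:gron}, $\E[(Z^-)^n]/\E[Z^n]$ is bounded above and below. Moreover the measures $\nu^-$ and $\nu$ are within constant factors of each other on non-negative deterministic functions of a fixed number of replicas of the first $N-1$ sites. Hence \eqref{eq:abs} holds for $Z^-$, and so does Lemma~\ref{lem:two}. So does \eqref{eq:phase}, since it can be expressed through $(|R_{12}|,R_{11})$.

For the rest of this proof let $u,\iota,\alpha,i$ and $\E^*$ refer to $Z^-$. Since $\xi'$ is odd, \eqref{eq:comp} allows us to replace the perturbation by $(y_i\,\iota\iota'x_Nx_N',\ f(x_N)+v_i(x_N)^2)$. With $\zeta$ taken at $(q_i,\rho_i)$ and $\ell:=\sqrt{y_i}\,z$, summing over the last site gives
\begin{gather*}
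\frac{\E[Z^n]}{\E[(Z^-)^n]}\,\nu(\phi\phi')=\E^*\big[2q_i^3\alpha^2(1-\alpha)^2A_i(\alpha)\big]+o(1),\\
A_i(\alpha):=\E_z\Big[\big(\alpha\zeta(\ell)+(1-\alpha)\zeta(-\ell)\big)^{n-4}\big(\zeta'(\ell)\zeta(-\ell)+\zeta(\ell)\zeta'(-\ell)\big)^2\Big].
\end{gather*}
The squared factor vanishes identically only if $\zeta(\ell)/\zeta(-\ell)$ is constant, that is, only if $\zeta$ is even. This would force $\X=-\X$ and $f$ even. So whenever $q_i>0$, the continuous function $A_i$ has a positive minimum on $[0,1]$. By \eqref{eq:zero}, $u\alpha(1-\alpha)\to0$ for $Z^-$. Thus $(R^-_{12})_-\to0$ under $\nu^-$, and therefore $(R_{12})_-\to0$ under $\nu$.
\end{proof}

\subsubsection{Conclusion}
Let $P_j$ be the limiting $\nu$-probability that $i=j$, so that $\sum_jP_j=1$. Use the interpolation at $(q_j,\rho_j)$. By Lemmas~\ref{lem:window} and~\ref{lem:sign} and by \eqref{eq:phase}, $e^{K(1-S/N)-K(1)}$ converges to
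\[
\Psi_j(S):=\sum_kP_k\,e^{-S(\nb\Delta(q_k)+n\Lambda(\rho_k))}\,\vartheta\big(\sqrt{Sy_jq_k}\big).
\]
Here $\vartheta(\lambda):=e^{-n^2\lambda^2/2}\E[\cosh^n(\lambda z)]$ in the symmetric case, and $\vartheta:=1$ otherwise. In the symmetric case $0<\vartheta\le1$, $\vartheta(0)=1$ and $\vartheta(\infty)=2^{1-n}$. Since $\Delta(q_k)>0$ for $k\ne j$, we get
\[
\lim_{S\to\infty}\Psi_j(S)=P_j/\mu_j .
\]

Suppose that $P_j>0$. By convexity,
\[
\frac1NK'\Big(1-\frac SN\Big)\le K\Big(1-\frac{S-1}N\Big)-K\Big(1-\frac SN\Big)\longrightarrow\log\frac{\Psi_j(S-1)}{\Psi_j(S)},
\]
and this limit tends to $0$ as $S\to\infty$. So for any $\epsilon'>0$ and all large $S$, Lemma~\ref{lem:int} applies at $t_1=1-S/N$. Letting $N\to\infty$, $S\to\infty$ and $\epsilon'\to0$, we find that $L:=\lim e^{-NF}\E[Z^n]$ exists and
\begin{equation}\label{eq:final}
P_jL=\mu_j\,\D_j(1)^{-1/2}.
\end{equation}
Some $P_j$ is positive, so $0<L<\infty$. For an arbitrary $j$, \eqref{eq:lower} now gives $\Psi_j(S)\ge e^{-C}/L$ with $C$ independent of $S$, so $P_j>0$. Thus \eqref{eq:final} holds for every $j$. Summing it over $j$ proves Theorem~\ref{thm:main}.\hfill$\square$

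\subsection{Upper tail of the free energy}
We now display the dependence of $F$ on $n$.

\begin{theorem}[Exact upper tail]\label{thm:tail}
Let $n>1$. Assume that $\M$ is a single point $(q,\rho)$, that $q>0$, and that $\det(I_2-G\Sigma_\rL)\ne0$. Then $F$ is smooth near $n$, $F''(n)>0$, and
\[
\Pr\big(\log Z\ge NF'(n)\big)=\frac{\mu\,\D(1)^{-1/2}}{n\sqrt{2\pi NF''(n)}}\;e^{-N(nF'(n)-F(n))}\,(1+o(1)).
\]
\end{theorem}
\begin{proof}
Let $U:=(\log Z-NF'(n))/\sqrt N$. As in \cite{BR}, we tilt the measure:
\begin{equation}\label{eq:tilt}
\Pr(U\ge0)=\E[Z^n]\,e^{-nNF'(n)}\,\E^*\big[e^{-n\sqrt NU}\mathbb I\{U\ge0\}\big].
\end{equation}
What remains is a local limit theorem for $U$ under $\E^*$.

\emph{Weak convergence.} By compactness and the implicit function theorem, for $n'$ near $n$ the set $\M$ is a single nondegenerate point that depends smoothly on $n'$. So $F$ is smooth near $n$. The constants and error terms in Lemmas~\ref{lem:cavity}--\ref{lem:window} are uniform for $n'$ near $n$. The identification of the phases and the conclusion use only \eqref{eq:lower} and limits of functions continuous in $(n',q,\rho)$. Hence the proof of Theorem~\ref{thm:main} applies to any sequence $n_N\to n$, and gives $\E[Z^{n_N}]\sim e^{NF(n_N)}\mu\D(1)^{-1/2}$. Taking $n_N=n+\tau/\sqrt N$, we get $\E^*[e^{\tau U}]\to e^{\tau^2F''(n)/2}$ for every real $\tau$. So $U$ converges in law to a centered Gaussian of variance $F''(n)\ge0$.

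\emph{A cutoff.} Let $\langle\cdot\rangle_2$ average over $\bm x^2$ only. Put $A:=\langle\xi(R_{12})\rangle_2$ and $Y:=N^{-1/2}\langle Y_{12}\rangle_2$, with $Y_{12}$ from Lemma~\ref{lem:shift} for $H'=H$. By that lemma, $Y$ and $\sqrt N(\xi(R_{12})-A)$ are sub-Gaussian under $\nu$, uniformly in $N$. With $\bar H:=H(\bm x^1)-N\xi(R_{11})$, we have $(n-1)NA=\bar H-\sqrt NY$.

Let $Z_s$ be \eqref{eq:model} with $(1-s)H$ and $(1-s)^2\xi$ in place of $H$ and $\xi$. The $s$-derivative of its RS functional at $s=0$ and $(q,\rho)$ is $-2\nb\xi(q)$. By \eqref{eq:exp} and the envelope theorem, the exponent of $\E[Z_s^n]$ is $F-2s\nb\xi(q)+o(s)$. Jensen's inequality gives
\[
\nu(e^{-s\bar H})\le e^{Ns^2\xi(M)/2}\,\E^*[Z_s/Z]\le e^{Ns^2\xi(M)/2}\big(\E[Z_s^n]/\E[Z^n]\big)^{1/n}.
\]
The exponent of the right side is $-s(n-1)\xi(q)+o(s)$. For a small fixed $s>0$, Markov's inequality shows that $\bar H\le\frac34N(n-1)\xi(q)$ has exponentially small probability. The same then holds for $A\le\xi(q)/2$. Let $\Phi\in[0,1]$ be a smooth function of $A$ that vanishes for $A\le\xi(q)/4$ and equals $1$ for $A\ge\xi(q)/2$. Then $\nu(1-\Phi)$ is exponentially small.

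\emph{Smoothness.} We integrate by parts in the manner of the Malliavin calculus. For fixed $\bm x^1$, let $\partial$ be the derivative with respect to $H$ in the direction $\sqrt N\xi(R(\bm x^1,\cdot))$. Gaussian integration by parts against the weight $w_{\bm x^1}Z^{n-1}$ gives $\nu(\partial\phi)=\nu(Y\phi)$ for smooth functions $\phi(H,\bm x^1)$ with polynomially bounded derivatives. We have $\partial U=A$ and
\[
\partial A=\sqrt N\langle(\xi(R_{12})-A)^2\rangle_2,\quad\partial^2A=N\langle(\xi(R_{12})-A)^3\rangle_2,\quad\partial Y=\xi(R_{11})-(n-1)\sqrt N\,\partial A .
\]
Thus $Y$, $\partial Y$, $\partial A$ and $\partial^2A$ have moments of all orders bounded uniformly in $N$. Let $\mathcal T\phi:=Y\phi/A-\partial(\phi/A)$. For real $\tau\ne0$, two integrations by parts give
\[
|\nu(\Phi e^{\mathrm i\tau U})|=\tau^{-2}\,|\nu(e^{\mathrm i\tau U}\,\mathcal T^2\Phi)|\le C\tau^{-2}.
\]
Since $\nu(\Phi e^{\mathrm i\tau U})\to e^{-\tau^2F''(n)/2}$, this bound forces $F''(n)>0$. By Fourier inversion and dominated convergence, the law of $U$ under the measure $\Phi\nu$ has a density that converges uniformly to the Gaussian density. The last expectation in \eqref{eq:tilt} is therefore $(1+o(1))/(n\sqrt{2\pi NF''(n)})$, and Theorem~\ref{thm:main} completes the proof.
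\end{proof}

\end{document}
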